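# Misinformation restriction within time and budget constraints: the optimal ratio for large deadlines under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract** A social network can slow a false report by removing accounts through which it travels. The maximizing misinformation restriction (MMR) problem of Pham et al. asks for a set of nodes, within a budget, whose removal most reduces the spread after $d$ rounds of the linear threshold model. They gave a $(1-1/\sqrt e)$-approximation. We prove that, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio achievable in randomized polynomial time is
$$1-\frac1e+\frac{3+o(1)}{2ed}\qquad(d\to\infty).$$
Our algorithm needs neither assumption. It runs in polynomial time even if $d$ is part of the input and the optimum is exponentially small. The matching hardness result uses networks with cycles and unremovable nodes. For acyclic networks with unit costs, the same assumptions limit the ratio to $1-1/e+O((\ln d/d)^{1/3})$.

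**Keywords** Approximation algorithm · Hardness of approximation · Misinformation · Linear threshold model

## 1 Introduction

False reports can reach many users of an online social network after only a few rounds of sharing. A platform that has located their origin may suspend accounts to contain them, but each suspension has a price. Pham et al. (2018) modelled this situation as the *Maximizing Misinformation Restriction* (MMR) problem. Given the sources, a deadline $d$, node costs and a budget, one removes a set $A$ of nodes so as to maximize the expected decrease $h(A)$ in the number of users reached by the deadline. They proved that MMR is NP-hard, that $h$ is #P-hard to evaluate, and that a greedy algorithm with access to $h$ has ratio $1-1/\sqrt e$.

General techniques give more. With access to $h$, the ratio $1-1/e$ follows from Sviridenko (2004). For fixed $d$, one can list all propagation paths and apply the pipage rounding of Ageev and Sviridenko (2004). This gives
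$$1-\Big(1-\frac1d\Big)^d=1-\frac1e+\frac{1+o(1)}{2ed},$$
which for large $d$ is the best ratio that we know how to obtain from published work.

The limit of such improvements does not follow from the hardness of covering problems. Two propagation paths that share a node can exchange their continuations, so an arbitrary set system cannot be written directly as a network. We overcome this obstacle and determine the limit up to lower-order terms. Our contributions are the following.

- Assuming the Unique Games Conjecture (UGC), for every large fixed $d$ it is NP-hard to exceed the ratio $1-1/e+3/(2ed)+O(\ln d/d^2)$. This holds with one source and costs in $\{1,+\infty\}$ (Theorem 1). The reduction represents sets of size $r$ by paths of length only $r+O(\ln r)$.
- Assuming the UGC, for every large fixed $d$ it is NP-hard to exceed $1-1/e+O((\ln d/d)^{1/3})$ on acyclic networks with unit costs (Theorem 2).
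- For each fixed $\epsilon>0$ and all $d\ge d_0(\epsilon)$, we give a randomized algorithm with ratio $1-1/e+(3-\epsilon)/(2ed)$ for arbitrary weights and costs (Theorem 3). It uses no oracle for $h$, and its running time is a polynomial whose degree does not depend on $d$.

### 1.1 Related work

Kempe et al. (2003) introduced the live-edge description of the linear threshold (LT) model. Khalil et al. (2014) proved that the spread is supermodular under edge deletion. Xie et al. (2024) gave a $(1-1/e-\epsilon)$-approximation for LT node blocking with unit costs and no deadline. Their sample bound is inversely proportional to the decrease being estimated, which can be exponentially small in MMR. For the independent cascade model, Wang et al. (2024) obtained data-dependent guarantees.

Feige (1998) showed that $1-1/e$ is the threshold for maximum coverage. When each element lies in two sets and costs are equal, semidefinite programming improves on pipage rounding (Raghavendra and Tan 2012; Manurangsi 2019). Our algorithm also rounds a semidefinite program with Gaussian variables, in the tradition of Goemans and Williamson (1995). It meets the budget by rescaling, which avoids the hierarchy of relaxations used by Raghavendra and Tan. Its last stage is the known combination of partial enumeration (Khuller et al. 1999) and pipage rounding.

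Our sampler is a particle method (Aldous and Vazirani 1994), analysed by the usual martingale decomposition (Del Moral 2004). Pools of samples stored at vertices also underlie the reliability algorithms of Feng and Guo (2023) and Feng et al. (2026), where edges fail independently.

Our reductions start from a covering problem whose hardness is a routine application of the method of Austrin and Mossel (2009). The new part is its embedding into an LT network. The use of occupied vertices to record a choice goes back to Fortune et al. (1980). A proof of the UGC of Khot (2002) has been announced (OpenAI 2026), but we keep the assumption explicit.

### 1.2 Organization

Section 2 recalls the model and the problem. Section 3 proves the hardness results, and Section 4 gives the algorithm. Section 5 lists open questions. Two lemmas are proved in the Appendix.

## 2 Model and problem definitions

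Table 1 collects the main notation. We write $[r]=\{1,\dots,r\}$ and $x_+=\max(x,0)$.

**Table 1** Symbols

| Symbol | Meaning |
|---|---|
| $n,\ d,\ L$ | Number of nodes, deadline, budget |
| $I$ | The merged source |
| $w(P)$ | Product of the edge weights of a path $P$ |
| $\mathcal P_d$ | Simple paths from $I$ with at most $d$ edges |
| $q_k(u,v)$ | Total weight of simple $u$–$v$ paths with at most $k$ edges |
| $h(A)$, OPT | Objective function and optimal value |

### 2.1 Diffusion model

A network is a directed graph $G=(V,E,w)$ with nonnegative rational weights satisfying $\sum_u w(u,v)\le1$ for every $v$. The nodes draw independent uniform thresholds from $[0,1]$. The sources $S$ are active at time $0$. In each of $d$ rounds, a node becomes active if the weight from its active in-neighbors has reached its threshold. As in Pham et al. (2018, Proposition 1), we merge $S$ into one node $I$, with no incoming edges and with $w(I,v)=\sum_{s\in S}w(s,v)$.

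In the *live-edge graph*, each node $v$ independently keeps at most one incoming edge, choosing $(u,v)$ with probability $w(u,v)$. The set active at time $d$ is distributed as the set of nodes within live distance $d$ of $I$ (Kempe et al. 2003; Chen et al. 2013). A simple path $P$ is live with probability $w(P)$, and at most one simple $u$–$v$ path is live. Hence
$$q_k(u,v)\le1\qquad\text{for all }k,u,v.\tag{1}$$

### 2.2 Problem definition

Removing nodes leaves the remaining weights unchanged. The expected decrease in the number of active nodes caused by removing $A\subseteq V\setminus\{I\}$ is therefore
$$h(A)=\sum_{P\in\mathcal P_d:\ P\cap A\ne\emptyset}w(P).\tag{2}$$

**Definition 1** (MMR) Given $G$, $I$, a deadline $d\ge2$, costs $c_v\in[0,+\infty]$ and a budget $L$, maximize $h(A)$ subject to $c(A)=\sum_{v\in A}c_v\le L$.

An infinite cost can be replaced by $L+1$. Taking $d=n$ gives the LT model without a deadline.

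## 3 Hardness and complexity

In this section $C_0$ is a sufficiently large absolute constant.

**Theorem 1** *Assume the UGC. For every sufficiently large fixed $d$, it is NP-hard to approximate* MMR *with deadline $d$ within*
$$1-\frac1e+\frac3{2ed}+\frac{C_0\ln d}{d^2},$$
*even with one source and costs in $\{1,+\infty\}$. Without a deadline, every constant ratio above $1-1/e$ is NP-hard.*

**Theorem 2** *Assume the UGC. For every sufficiently large fixed $d$, it is NP-hard to approximate* MMR *with deadline $d$ within $1-1/e+C_0(\ln d/d)^{1/3}$ on acyclic networks with one source and unit costs.*

We represent the sets of a covering problem by paths of $N$ colors. The edge weights will make a path negligible if it begins and ends in the same color but changes color in between. A separate gadget will then force the first and last colors to agree.

### 3.1 The core graph

A *regular $r$-system* consists of a finite set $W$ and a list $\mathcal T$ of $r$-tuples over $W$, such that every element occurs the same number of times in every position. Repetitions are allowed. For $p:W\to[0,1]$, let $\bar p$ be its average and put
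$$\operatorname{cov}(p)=\mathbb E_{t\in\mathcal T}\Big[1-\prod_{i=1}^r(1-p(t_i))\Big].$$

**Lemma 1** *Assume the UGC, and fix $r\ge3$ and $\delta>0$. It is NP-hard to distinguish regular $r$-systems of the following two kinds.*

- *Yes: some $D\subseteq W$ with $|D|=|W|/(r-1)$ has $\operatorname{cov}(1_D)\ge1-\delta$.*
- *No: every $p:W\to[0,1]$ has $\operatorname{cov}(p)\le1-(1-\bar p)^r+\delta$.*

The proof is in the Appendix. It produces systems in which $r-1$ divides $|W|$.

An *occurrence* of $v\in W$ is a pair $(t,i)$, where $t$ is an entry of $\mathcal T$ and $t_i=v$. Fix an integer $N$. The node set $\widetilde W$ of the *core* consists of all tuples
$$a=(v;o_1,\dots,o_N)$$
in which each $o_j$ is an occurrence of $v$. If $o_j=(t,i)$, write $z_j(a)=i$. By regularity, for a uniform $a\in\widetilde W$ the variables $v,z_1,\dots,z_N$ are independent and uniform.

The core has an edge of *color* $j$ from $a$ to $a'$ whenever, for some $t$ and $i<r$,
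$$z_{<j}(a)=z_{<j}(a'),\qquad o_j(a)=(t,i),\qquad o_j(a')=(t,i+1).$$
Here $z_{<j}=(z_1,\dots,z_{j-1})$. The color of an edge is the first coordinate at which $z$ changes. Since $z$ increases lexicographically along edges, the core is acyclic.

A *thread* is a path of $r$ core nodes whose edges all have the same color. Let $\nu_j$ be the number of threads of color $j$. Choose a uniform color and then a uniform thread of that color, and let $H(A)$ be the probability that this thread meets $A$. Put $L=|\widetilde W|/(r-1)$.

**Lemma 2** *In the Yes case, some $A\subseteq\widetilde W$ of size $L$ has $H(A)\ge1-\delta$. In the No case, every $A\subseteq\widetilde W$ of size at most $L$ has*
$$H(A)\le1-\Big(1-\frac1{r-1}\Big)^r+\delta+3\sqrt{\frac{\ln r}N}+r^{-3}.$$

*Proof* In the Yes case, take all core nodes with $v\in D$.

In the No case, view $f=1_A$ as a function of a uniform core node, and let $\mu=\mathbb Ef\le1/(r-1)$. Define
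$$f_j=\mathbb E[f\mid z_{<j},o_j],\qquad p_j=\mathbb E[f\mid z_{<j},v].$$
Note that $o_j$ determines $v$.

To generate a uniform thread of color $j$, choose $\omega\in[r]^{j-1}$ and $t\in\mathcal T$ uniformly. Then choose the $r$ nodes independently, the $i$th being uniform subject to $z_{<j}=\omega$ and $o_j=(t,i)$. Given $\omega$ and $t$, the thread misses $A$ with probability $\prod_i(1-f_j(\omega,(t,i)))$. Replacing $f_j$ by $p_j$ one factor at a time gives
$$H(A)\le\frac1N\sum_j\mathbb E_\omega\operatorname{cov}(p_j(\omega,\cdot))+\frac rN\sum_j\mathbb E(f_j-p_j)_+.\tag{3}$$
By the No condition and concavity, the first term is at most $1-(1-\mu)^r+\delta$.

For the second term, let $\sigma_j$ be the indicator of $f_j>p_j$, and put $\xi_j=\sigma_j-\mathbb E[\sigma_j\mid z_{<j},v]$. Then
$$\mathbb E[f\xi_j]=\mathbb E[f_j\sigma_j]-\mathbb E[p_j\sigma_j]=\mathbb E(f_j-p_j)_+.$$
Given $v,o_1,\dots,o_{j-1}$, the occurrence $o_j$ is uniform among those of $v$. Thus the $\xi_j$ are martingale differences, each confined, given the past, to an interval of length one. By the Azuma–Hoeffding inequality, their average $\bar\xi$ exceeds $\theta=\sqrt{2\ln r/N}$ with probability at most $r^{-4}$. The second term of (3) is therefore
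$$r\,\mathbb E[f\bar\xi]\le r\theta\mu+r^{-3}\le3\sqrt{\ln r/N}+r^{-3}.\qquad\square$$

Give each core edge of color $j$ the *toll* $r^{N-j}$. The toll of a path is the sum of the tolls of its edges. Put $C_j=(r-1)r^{N-j}$, so that $C_j<r^N$.

**Lemma 3** *A core path from a node with $z_j=1$ to a node with $z_j=r$ has toll at least $C_j$. Equality holds exactly for the threads of color $j$.*

*Proof* A single edge of color less than $j$ already has toll greater than $C_j$. Edges of color greater than $j$ preserve $z_j$, and edges of color $j$ raise it by one. A path with no color less than $j$ therefore has exactly $r-1$ edges of color $j$. Any further edge increases its toll. □

### 3.2 From tolls to influence weights

Let $G_0$ be a directed graph on $n_0$ nodes. Suppose it has a node $I$ of in-degree zero, a set of *terminals*, and a set $U\not\ni I$ of removable nodes. Each edge has a positive integer toll and a rational *factor* in $(0,1]$. The factor of a path is the product of the factors of its edges.

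A *route* is a simple path from $I$ to a terminal that meets $U$ and has at most $d-1$ edges. Suppose that every route has toll at least $C$, a positive integer. Call a route *tight* if its toll equals $C$. Let $\phi(A)$ be the total factor of the tight routes that meet $A$.

**Lemma 4** *Let $1/\delta$ be a positive integer and put $\Lambda=4n_0/\delta$. One can attach leaves to the terminals and assign LT weights so that*
$$\phi(A)\le h(A)/\Lambda\le\phi(A)+\delta$$
*whenever $A$ consists of nodes of $U$ and at most $n_0$ leaves. The construction takes polynomial time if $C$, $\delta$ and the tolls are constants.*

*Proof* Put $\eta=\Lambda^{-(C+1)}$. Give an edge of toll $\kappa$ its factor times $\eta^\kappa$ as weight. The weight entering any node is at most $n_0\eta\le1$. Attach $\Lambda\eta^{-C}$ leaves to each terminal by edges of weight one.

In (2), the extensions of tight routes meeting $A$ contribute exactly $\Lambda\phi(A)$. By (1), the paths that end in $G_0$ or at a removed leaf contribute at most $2n_0=\delta\Lambda/2$.

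Every other contributing path extends a route of some toll $\kappa\ge C+1$. If that route has $\ell$ edges, then $(C+1)(\kappa-C)\ge\kappa\ge\ell$. Its extensions therefore have total weight at most $\Lambda\eta^{\kappa-C}\le\Lambda^{1-\ell}$. There are at most $n_0^\ell$ routes with $\ell$ edges, so these paths contribute at most $\Lambda\sum_{\ell\ge1}(\delta/4)^\ell\le\delta\Lambda/2$. □

### 3.3 General networks

*Proof of Theorem 1* Put
$$k=\lceil4\log_2d\rceil,\qquad N=2^k,\qquad r=d-2k-2,\qquad\delta=d^{-2},\qquad M=r^N.$$
Build the core from an instance of Lemma 1, and identify the colors with the binary strings of length $k$. For a nonempty string $\pi$, let $\bar\pi$ be $\pi$ with its last bit flipped.

*Construction* Add the source $I$, one terminal $J$, and a node for each nonempty binary string of length at most $k$. Add four kinds of edges.

- *Down edges* lead from $I$ to $0$ and $1$, and from $\pi$ to $\pi0$ and $\pi1$ for $1\le|\pi|<k$.
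- *Up edges* lead from $\pi0$ and $\pi1$ to $\bar\pi$ for $1\le|\pi|<k$, and from $0$ and $1$ to $J$.
- *Entry edges* of color $j$ lead from the string $j$ to each core node with $z_j=1$.
- *Exit edges* of color $j$ lead from each core node with $z_j=r$ to the string $\bar j$.

An entry edge of color $j$ has toll $2M-C_j>M$ and factor $1/(N\nu_j)$. The other new edges have toll $M$, and all other factors are one. Core nodes have cost one and all other nodes, including the leaves of Lemma 4, have infinite cost. Thus $U=\widetilde W$. The budget is $L$, and $C=(2k+3)M$.

*Tight routes* Before its first core node, a route uses at least $k$ down edges and an entry edge. After its last core node, it uses an exit edge and at least $k$ up edges. If it has any further edge outside the core, its toll exceeds $C$.

Otherwise, let $j$ and $j'$ be its entry and exit colors. The route descends through all prefixes of $j$. It ascends through the nodes $\bar\pi$, where $\pi$ ranges over the nonempty prefixes of $j'$. If $j\ne j'$, the two sequences share a node at the first position where the strings differ. If $j=j'$, they are disjoint. Since routes are simple, $j=j'$.

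By Lemma 3, the toll is at least $C$, with equality exactly when the core part is a thread of color $j$. Conversely, each thread extends to exactly one tight route, which has $r+2k+1=d-1$ edges. Hence $\phi(A)=H(A)$.

*The gap* By Lemmas 2 and 4, $\mathrm{OPT}/\Lambda\ge1-d^{-2}$ in the Yes case. In the No case,
$$\frac{\mathrm{OPT}}\Lambda\le1-\Big(1-\frac1{r-1}\Big)^r+O\Big(\frac{\sqrt{\ln d}}{d^2}\Big)=1-\frac1e+\frac3{2ed}+O\Big(\frac{\ln d}{d^2}\Big).$$
Here we used $r\ln(1-\frac1{r-1})=-1-\frac3{2r}+O(r^{-2})$ and $r=d-O(\ln d)$. For fixed $d$, the reduction takes polynomial time.

The lower bound on tolls did not use the deadline. The same gap therefore holds for every larger deadline, which proves the last assertion. □

### 3.4 Acyclic networks with unit costs

*Proof of Theorem 2* We now use the deadline to compare the first and last colors. Put $r=\lceil(d/\ln d)^{1/3}\rceil$ and write $d-1=(N+2)r+b$ with $0\le b<r$. Let $\delta=d^{-2}$, build the core, and put $M=r^N+d$ and $\Gamma=L/\delta$.

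*Construction* For each color $j$, add the following disjoint directed paths.

- There are $\Gamma$ *in-lines*, each with $jr+b$ nodes. The first node has an edge from $I$. The last has an edge of factor $1/(N\nu_j\Gamma^2)$ to every core node with $z_j=1$.
- There are $\Gamma$ *out-lines*, each with $(N+1-j)r$ nodes. The first node has an edge from every core node with $z_j=r$. The last is a terminal.

All other factors are one. Choose positive integer tolls so that travel from $I$ into the core along an in-line of color $j$ has toll $(N+2-j)M-C_j$. Travel from the core to a terminal along an out-line of color $j$ is given toll $jM$. Both totals exceed the number of edges involved, so this is possible. Every node except $I$ has cost one, the budget is $L$, and $C=(N+2)M$. The network is acyclic.

*Tight routes* Consider a route with in-line color $j$, out-line color $j'$ and $m\ge1$ core nodes. It has $d-1+(j-j'-1)r+m$ edges, so $j\le j'$. If $j<j'$, its toll is at least $C+M-C_j>C$. If $j=j'$, Lemma 3 applies. The tight routes are thus the threads extended by any two lines of their own color.

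*The gap* The tight routes through a given line node have total factor at most $1/\Gamma$. Hence, for $|A|\le L$,
$$H(A\cap\widetilde W)\le\phi(A)\le H(A\cap\widetilde W)+\delta.$$
Lemma 4 applies because $L\le n_0$. Together with Lemma 2, it gives $\mathrm{OPT}/\Lambda\ge1-\delta$ in the Yes case. In the No case it gives
$$\frac{\mathrm{OPT}}\Lambda\le1-\frac1e+O\Big(\frac1r+\sqrt{\frac{\ln r}N}\Big)=1-\frac1e+O\Big(\Big(\frac{\ln d}d\Big)^{1/3}\Big).\qquad\square$$

## 4 Approximation algorithms

We first replace the paths in (2) by a short weighted list. We then find a fractional solution for that list and round it. As is customary, semidefinite programming and random sampling are described in exact arithmetic.

Let $U$ be the set of nodes other than $I$ that cost at most $L$. By (2), $h(U)\le n\cdot\mathrm{OPT}$.

### 4.1 Sampling the propagation paths

The following inequality controls the variance of our sampler, however small the weights are.

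**Lemma 5** *For all nodes $u,v$ and all $a,b\ge0$,*
$$q_a(I,u)\,q_b(u,v)\le(a+b+1)\,q_{a+b}(I,v).$$

*Proof* Take paths $P$ and $Q$ counted on the left, and let $y$ be the first node of $P$ that lies on $Q$. Then $R=P[I,y]\,Q[y,v]$ is simple and has at most $a+b$ edges. The pair $(P,Q)$ is determined by $R$, $y$, $P[y,u]$ and $Q[u,y]$, and its weight is the product of the weights of these three paths. For fixed $R$ and $y$, the sums over the last two paths are each at most one, by (1). There are at most $a+b+1$ choices of $y$ on $R$. □

**Algorithm 1: Path sampling**

1. Put $B=2nd(d+1)^2$. Let $\mu_0$ give mass one to the trivial path $(I)$.
2. For $\ell=1,\dots,d$, do the following.
   - Extend each path $P$ in the support of $\mu_{\ell-1}$ by every edge $(u,v)$ that keeps it simple. Give the extension mass $\mu_{\ell-1}(P)w(u,v)$.
   - Let $X_{\ell,v}$ be the total mass of the extensions ending at $v$.
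   - For each $v$ with $X_{\ell,v}>0$, draw $B$ of these extensions independently, in proportion to their masses. Each draw receives mass $X_{\ell,v}/B$ in $\mu_\ell$.
3. Draw an independent live-edge graph.
4. Consider each path $P$ in the support of some $\mu_\ell$ that meets $U$ exactly in its last node. For each live path $Q$, possibly trivial, with $PQ\in\mathcal P_d$, output $PQ$ with weight $\mu_\ell(P)$.

Let $\hat h(A)$ be the total weight of the output paths that meet $A$.

**Lemma 6** *Let $\xi>0$, and let $\bar h$ be the average of $T=\lceil(n+1)(40n^2d/\xi)^2\rceil$ independent copies of $\hat h$. With probability at least $9/10$,*
$$|\bar h(A)-h(A)|\le\xi\cdot\mathrm{OPT}\qquad\text{for all }A\subseteq U.$$

*Proof* Resampling preserves expectations, so $\mathbb E\mu_\ell(P)=w(P)$ for each simple path $P$ from $I$ with $\ell$ edges. A path meeting $U$ splits uniquely at its first node in $U$. Hence $\mathbb E\hat h(A)=h(A)$ for $A\subseteq U$.

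We prove by induction on $k$ that
$$\mathbb EX_{k,v}^2\le2q_k(I,v)^2.\tag{4}$$
For a simple path $P$ from $I$ with $\ell<k$ edges, let $\psi(P)$ be the total weight of the paths $Q$ with $k-\ell$ edges such that $PQ$ is simple and ends at $v$. The sums $M_\ell=\sum_P\mu_\ell(P)\psi(P)$ form a martingale, with $M_0\le q_k(I,v)$ and $M_{k-1}=X_{k,v}$. The conditional variance of step $\ell$ is at most
$$\frac1B\sum_uX_{\ell,u}^2\,q_{k-\ell}(u,v)^2.$$
By induction and Lemma 5, its expectation is at most $q_k(I,v)^2/d$. Summing over the steps proves (4).

At most $n$ simple live paths start at any node, so $\hat h(U)\le n\sum_{u\in U}\sum_\ell X_{\ell,u}$. By (4),
$$\|\hat h(U)\|_2\le\sqrt2\,nd\sum_{u\in U}q_d(I,u)\le\sqrt2\,nd\,h(U).$$
We now use symmetrization and the maximal inequality for sums with random signs (see Boucheron et al. 2013). Since $0\le\hat h(A)\le\hat h(U)$, they give
$$\mathbb E\max_{A\subseteq U}|\bar h(A)-h(A)|\le2\sqrt{\frac{2\ln2^{n+1}}T}\,\|\hat h(U)\|_2\le4n^2d\sqrt{\frac{n+1}T}\,\mathrm{OPT}.$$
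The right side is at most $\xi\cdot\mathrm{OPT}/10$, and Markov's inequality finishes the proof. □

### 4.2 A fractional solution

Consider an explicit list of sets $P\subseteq U$, each of size at most $d$ and weight $w_P$, together with costs and a budget $L>0$. For $p\in[0,1]^U$, put
$$p(P)=\sum_{v\in P}p_v,\qquad F_P(p)=1-\prod_{v\in P}(1-p_v),\qquad F=\sum_Pw_PF_P.$$
Let $F^*$ be the largest value of $F(1_A)$ over feasible sets $A$.

Our relaxation maximizes $\sum_Pw_Pz_P$. Its variables $x_v$, $y_{uv}=y_{vu}$, $z_P$, $s_{P,v}$ and $t_{P,uv}$ all lie in $[0,1]$. The global constraints are
$$y_{vv}=x_v,\qquad(y_{uv}-x_ux_v)_{u,v}\succeq0,\qquad c\cdot x\le L,\qquad\sum_uc_uy_{uv}\le Lx_v.\tag{5}$$
For each $P$, with $(u,v)$ ranging over ordered pairs of distinct nodes of $P$, we require
$$z_P+\sum_{v\in P}s_{P,v}=x(P),\qquad y_{uv}\le\min(s_{P,u},s_{P,v})+t_{P,uv},\qquad\sum_{u\ne v}t_{P,uv}\le\sum_{v\in P}s_{P,v}.\tag{6}$$
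By the Schur complement, this is a semidefinite program.

Its value is at least $F^*$. Indeed, for a feasible $A$, take $x=1_A$ and $y_{uv}=x_ux_v$. If $|A\cap P|=k\ge1$, take $z_P=1$, $s_{P,v}=(1-1/k)x_v$ and $t_{P,uv}=y_{uv}/k$. If $k=0$, set these variables to zero.

The variables $s_{P,v}$ measure redundant coverage of $P$. When there is much of it, independent rounding already does well. When there is little, (6) forces negative correlations inside $P$, and the rounding below exploits them.

Fix $0<\epsilon<1/10$. Choose $0<\gamma<1/(2e)$ so that, for all $z\in[0,1]$ and $\sigma\ge0$,
$$1-z+2\sigma\ge\epsilon/2\quad\Longrightarrow\quad1-e^{-z-\sigma}\ge(1-1/e+2\gamma)z.\tag{7}$$
Such a $\gamma$ exists by concavity in $z$, since the hypothesis forces $z\le1-\epsilon/4$ or $\sigma\ge\epsilon/8$. Put
$$K=6/\epsilon^2,\qquad\beta=\sqrt{2(1-\epsilon)/\gamma},\qquad\chi(g)=\kappa\,e^{\beta\min(g,\tau)}.$$
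For a standard normal $g$, the constant $\kappa$ is chosen to make $\mathbb E\chi(g)=1$, and $\tau$ is chosen so large that $\mathbb E\chi'(g)\ge(1-\epsilon)\beta$. The function $\chi$ is bounded, and $0\le\chi'\le\beta\chi$.

**Algorithm 2: Fractional rounding**

1. Solve the relaxation. Call $v$ *light* if $0<x_v\le K/d$.
2. For the light nodes, draw jointly Gaussian variables $g_v$ of mean zero and variance one, with correlations
$$\rho_{uv}=(y_{uv}-x_ux_v)/\sqrt{x_ux_v}\qquad(u\ne v).$$
3. Put $p_v=x_v\chi(g_v)$ for light nodes and $p_v=x_v$ for the others.
4. Put $Z=1+c\cdot(p-x)/L$, $Z'=\max(Z,1/2)$ and $\hat p_v=\min(1,p_v/Z')$.
5. Return $p^*=\hat p$ with probability $\gamma$, and $p^*=x$ otherwise.

The covariance matrix in step 2 is positive semidefinite, because it is obtained from the matrix in (5) by scaling and increasing the diagonal. Since $c\cdot p\le ZL$, the output always satisfies $c\cdot p^*\le L$.

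**Lemma 7** *If $d$ is sufficiently large in terms of $\epsilon$, then every set $P$ satisfies*
$$\mathbb EF_P(p^*)\ge\Big(1-\frac1e+\frac{3/2-8\epsilon}{ed}\Big)z_P.$$

The proof is in the Appendix. For every $d$, the arithmetic–geometric mean inequality and concavity also give the bound of Ageev and Sviridenko:
$$F_P(x)\ge1-(1-z_P/d)^d\ge\big(1-(1-1/d)^d\big)z_P.\tag{8}$$

### 4.3 Algorithm for the general case

**Algorithm 3: Approximation of MMR with accuracy $\xi$**

1. Compute $\bar h$ as in Lemma 6, and replace each path by its set of nodes in $U$.
2. Record every feasible set of at most four nodes as a candidate.
3. For each feasible set $A_0$ of four nodes, repeat the following $\lceil3/\xi\rceil$ times.
   - Keep the sets missed by $A_0$. Keep the nodes $v\notin A_0$ with $c_v\le L-c(A_0)$ and $\bar h(A_0\cup\{v\})-\bar h(A_0)\le\bar h(A_0)/4$.
   - Compute $p^*$ for this instance with budget $L-c(A_0)$. If this budget is zero, take $p^*=1$. Raise all coordinates of cost zero to one.
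   - While two coordinates are fractional, consider the segment in $[0,1]^2$ on which their total cost is constant. Move them to its endpoint with the larger value of $F$.
   - Record $A_0\cup\{v:p^*_v=1\}$.
4. Return the candidate with the largest value of $\bar h$.

**Theorem 3** *(a) For every fixed $\epsilon\in(0,1)$, there are a number $d_0$ and a randomized polynomial-time algorithm with the following property. On every* MMR *instance with $d\ge d_0$, where $d$ is part of the input, it returns a feasible set $A$ that satisfies, with probability at least $3/4$,*
$$h(A)\ge\Big(1-\frac1e+\frac{3-\epsilon}{2ed}\Big)\mathrm{OPT}.$$

*(b) For all $d\ge2$, the ratio $1-(1-1/d)^d-\epsilon$ is attained with the same probability, in time polynomial in the input size and $1/\epsilon$.*

*Proof* Suppose that the fractional step guarantees $\mathbb EF(p^*)\ge\alpha F^*$ on every instance, with $\alpha\le3/4$. Let $A^*$ be a feasible set maximizing $\bar h$. If $|A^*|\le4$, it is a candidate. Otherwise, order $A^*$ greedily by marginal value and let $A_0$ be its first four nodes. By submodularity, all other nodes of $A^*$ are kept in step 3. Thus $F^*\ge\bar h(A^*)-\bar h(A_0)$.

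The function $F$ is multilinear and its mixed second derivatives are nonpositive. It is therefore convex on each segment used in step 3, so no move decreases it. Each move makes a coordinate integral. Dropping the last fractional coordinate loses at most $\bar h(A_0)/4$. The resulting candidate is feasible, and its expected value is at least
$$\tfrac34\bar h(A_0)+\alpha\big(\bar h(A^*)-\bar h(A_0)\big)\ge\alpha\,\bar h(A^*).$$
Its value never exceeds $\bar h(A^*)$, so it is at least $(\alpha-\xi)\bar h(A^*)$ with probability at least $\xi$. All repetitions fail with probability at most $e^{-3}$. Together with Lemma 6, this gives $h(A)\ge(\alpha-3\xi)\mathrm{OPT}$ with probability at least $3/4$.

For (a), apply Lemma 7 with $\epsilon/32$ in place of $\epsilon$, and take $\xi=\epsilon/(36d)$. For (b), take $p^*=x$, use (8), and put $\xi=\epsilon/3$.

*Complexity* A deadline larger than $n$ does not change $h$. We may therefore assume $d\le\max(n,d_0)$ in (a) and $d\le n$ in (b). One run of Algorithm 1 outputs at most $n^2dB$ paths. If $D$ is a common denominator of the edge weights, then $(BD)^\ell$ is a common denominator of the masses in $\mu_\ell$, so these masses have polynomial length. Algorithm 3 makes $T$ such runs and $O(n^4/\xi)$ calls to Algorithm 2, each on an instance of polynomial size. □

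## 5 Conclusion

Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, Theorems 1 and 3 show that the optimal ratio for MMR is $1-1/e+(3+o(1))/(2ed)$. The result is asymptotic. We do not determine the threshold for any particular deadline, and for small $d$ we prove only the ratio of Ageev and Sviridenko, up to $\epsilon$. For acyclic networks or unit costs, the optimal surplus over $1-1/e$ lies between $\Omega(1/d)$ and, under the same assumptions, $O((\ln d/d)^{1/3})$. Its order remains open. Our running time is a polynomial of high degree, and a practical version would need further ideas.

## Appendix

*Proof of Lemma 1* We use the UGC in its standard biregular form. An instance is a biregular bipartite graph on $(X,Y)$ with a permutation $\pi_{xy}$ of $[R]$ on each edge. A labeling $\lambda$ satisfies an edge if $\lambda(x)=\pi_{xy}(\lambda(y))$. The conjecture states that, for each $\zeta>0$ and a suitable $R$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

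We also use the following theorem of Mossel (2010); see Theorem 2.5 in the arXiv version of Austrin and Mossel (2009). Let $\Omega$ be finite, and let $\mu$ be a pairwise independent distribution on $\Omega^r$ with full support. For each $\delta>0$ there are $\tau>0$ and $k$, independent of $R$, with this property. If $g:\Omega^R\to[0,1]$ has all low-degree influences $\operatorname{Inf}^{\le k}_\ell(g)<\tau$, then
$$\Big|\mathbb E\prod_{i=1}^rg(a_i)-\prod_{i=1}^r\mathbb Eg(a_i)\Big|\le\delta/2,\tag{9}$$
where the $R$ columns $(a_1(\ell),\dots,a_r(\ell))$ are independent samples from $\mu$. These influences are convex in $g$, are at most one, and have sum at most $k$.

*Construction* We may assume that $\delta<1$ is rational. Put $q=r-1$ and $\Omega=\{0,\dots,q-1\}$. With probability $q^{-2}$, take the zero vector of $\Omega^r$. Otherwise, put a zero in one uniform position and independent uniform nonzero symbols elsewhere. A given position is zero with probability $q^{-2}+(1-q^{-2})/r=1/q$, and two given positions are both zero with probability $q^{-2}$. The distribution is thus pairwise independent with uniform marginals. Obtain $\mu$ by mixing in the uniform distribution with weight $\delta/2$.

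Let $W=Y\times\Omega^R$. Choose a uniform $x\in X$, independent uniform edges $xy_1,\dots,xy_r$, and strings $a_i$ as in (9). Form the tuple with entries $t_i=(y_i,a_i\circ\pi_{xy_i})$. Each $t_i$ is uniform on $W$. Listing the outcomes with their multiplicities gives a regular $r$-system of polynomial size.

*Yes case* Given a labeling of value at least $1-\zeta$, take $D=\{(y,a):a(\lambda(y))=0\}$, which has density $1/q$. The tuple meets $D$ if its $r$ edges are satisfied and column $\lambda(x)$ contains a zero. This has probability at least $1-r\zeta-\delta/2$, which is at least $1-\delta$ for small $\zeta$.

*No case* Given $p$, put $g_y(a)=1-p(y,a)$ and $g_x(a)=\mathbb E_{y\sim x}\,g_y(a\circ\pi_{xy})$. Call $x$ *bad* if $\operatorname{Inf}_\ell^{\le k}(g_x)\ge\tau$ for some $\ell$.

We decode as in Khot et al. (2007). Label each bad $x$ by such an $\ell$. Label each $y$ by a uniform coordinate whose low-degree influence on $g_y$ is at least $\tau/2$, if one exists. There are at most $2k/\tau$ such coordinates. By convexity, $\pi_{xy}^{-1}(\ell)$ is among them for at least a $\tau/2$ fraction of the edges at a bad $x$. The fraction of bad nodes is therefore at most $4k\zeta/\tau^2$, which is at most $\delta/2$ for small $\zeta$. By (9) and Jensen's inequality,
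$$1-\operatorname{cov}(p)=\mathbb E_x\mathbb E\prod_ig_x(a_i)\ge\mathbb E_x(\mathbb Eg_x)^r-\delta\ge(1-\bar p)^r-\delta.\qquad\square$$

*Proof of Lemma 7* The notation $O(\cdot)$ and $o(1)$ refers to $d\to\infty$, with bounds that depend only on $\epsilon$. Fix $P$, drop it from the subscripts of $z,s,t$, and put
$$s=\sum_{v\in P}s_v,\qquad m=\sum_{v\in P}x_v^2,\qquad b=1-z+s+m.$$
Since $1-x_v\le\exp(-x_v-x_v^2/2)$,
$$F_P(x)\ge1-e^{-z-s-m/2}.\tag{10}$$
If $b\ge\epsilon/2$, then (7) gives $\mathbb EF_P(p^*)\ge(1-\gamma)F_P(x)\ge(1-1/e+\gamma)z$, which suffices for large $d$.

Assume from now on that $b<\epsilon/2$. Then $|x(P)-1|\le b$, and
$$b\ge m\ge(1-b)^2/d\ge1/(2d).\tag{11}$$
Moreover $\sum_{v\in P}p_v^2=O(b)$, and for large $d$ we have $p_v\le1/2$ on $P$.

We will use the inequality of Le Cam (1960). It states that a sum of independent Bernoulli variables with means $p_v$ is within total variation distance $\sum p_v^2$ of the Poisson variable with the same mean.

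*Step 1: Concentration.* For $\theta\in[0,1]$, let $g^\theta$ have unit variances and correlations $\theta\rho_{uv}$. Let $p^\theta$ be the corresponding vector in step 3 of Algorithm 2.

Let $a\ge0$, and view $a\cdot p^\theta$ as a function of independent standard normals. We have $0\le\chi'\le O(1)$ and $\operatorname{Cov}(g_u^\theta,g_v^\theta)\le y_{uv}/\sqrt{x_ux_v}$, also for $u=v$. The squared gradient of this function is therefore bounded by the right side of (12) below. Gaussian concentration for Lipschitz functions (Boucheron et al. 2013, Chapter 5) gives
$$\|a\cdot(p^\theta-x)\|_4^2=O\Big(\sum_{u,v\text{ light}}a_ua_v\sqrt{x_ux_v}\,y_{uv}\Big).\tag{12}$$
For distinct light $u,v\in P$, (6) implies
$$\sqrt{x_ux_v}\,y_{uv}\le\tfrac12(x_us_v+x_vs_u)+Kt_{uv}/d.\tag{13}$$
Apply (12) with $a=c/L$, using (5), and with $a=1_P$, using (13). We obtain
$$\|Z-1\|_4=O(d^{-1/2}),\qquad\|p^\theta(P)-1\|_4=O(\sqrt b).\tag{14}$$

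*Step 2: The loss from rescaling.* Let $Q(p)$ be the probability of exactly one success in independent trials with probabilities $p_v$, $v\in P$. On $P$ we have $\hat p=p/Z'$, so
$$F_P(\hat p)-F_P(p)=\int_0^{-\ln Z'}Q(e^\lambda p)\,d\lambda.$$
In this range $e^\lambda\le2$, and both $|\lambda|$ and $|e^\lambda-1|$ are at most $2|Z-1|$. We have $|ye^{-y}-1/e|\le(y-1)^2$ for $y\ge0$. By Le Cam's inequality, the integral therefore equals
$$-\frac{\ln Z'}e+O\Big(|Z-1|\,\big(b+(p(P)-1)^2+(Z-1)^2\big)\Big).$$
Since $Z\ge0$ and $\mathbb EZ=1$, (14) gives $\mathbb E\ln Z'\le\mathbb EZ'-1\le\Pr[Z<1/2]=O(d^{-2})$. By the Cauchy–Schwarz inequality, (11) and (14),
$$\mathbb EF_P(\hat p)\ge\mathbb EF_P(p)-O(b/\sqrt d).\tag{15}$$

*Step 3: The effect of the correlations.* From here on, sums over $u$ and $v$ range over the light nodes of $P$. Write $\chi_v=\chi(g_v^\theta)$, $\chi'_v=\chi'(g_v^\theta)$ and $\Pi_{uv}=\prod_{i\in P\setminus\{u,v\}}(1-p_i^\theta)$.

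At $\theta=0$ the coordinates are independent, so $\mathbb EF_P(p^0)=F_P(x)$. The Gaussian interpolation formula (Vershynin 2018, Section 7.2) gives
$$F_P(x)-\mathbb EF_P(p)=\frac12\int_0^1\sum_{u\ne v}\big(\sqrt{x_ux_v}\,y_{uv}-(x_ux_v)^{3/2}\big)\,\mathbb E[\chi'_u\chi'_v\Pi_{uv}]\,d\theta.\tag{16}$$
Only first derivatives of $\chi$ occur, so the formula extends from smooth functions to our Lipschitz function by approximation.

For fixed $v$, the sum $\sum_{u\ne v}p_u^\theta\Pi_{uv}$ is at most the probability of exactly one success among the light nodes of $P\setminus\{v\}$. By Le Cam's inequality, it is at most $1/e+O(1/d)$. Using (13) and $\chi'\le\beta\chi$, we get
$$\sum_{u\ne v}\sqrt{x_ux_v}\,y_{uv}\,\mathbb E[\chi'_u\chi'_v\Pi_{uv}]\le\beta^2\sum_vs_v\,\mathbb E\Big[\chi_v\sum_{u\ne v}p_u^\theta\Pi_{uv}\Big]+O(s/d)\le\frac{\beta^2s}e+O(s/d).$$
Define
$$\Psi=\frac e{\beta^2}\int_0^1\sum_{u\ne v}(x_ux_v)^{3/2}\,\mathbb E[\chi'_u\chi'_v\Pi_{uv}]\,d\theta\ \ge0.$$
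Since $\gamma\beta^2=2(1-\epsilon)$, (15) and (16) yield
$$\mathbb EF_P(p^*)\ge F_P(x)-\frac{1-\epsilon}e(s-\Psi)-O(b/\sqrt d).\tag{17}$$

*Step 4: The surplus.* Put $\Delta=e\big(\mathbb EF_P(p^*)-(1-1/e)z\big)$. Since $z\le1$, it suffices to prove $\Delta\ge(3/2-8\epsilon)/d$.

By (10) and the inequality $e^y\le1+y+y^2$ for $|y|\le1$,
$$e\big(F_P(x)-(1-1/e)z\big)\ge(e-2)(1-z)+s+m/2-b^2.$$
Combine this with (17) and $b^2\le\epsilon b/2$. For large $d$,
$$\Delta\ge\epsilon b/4+(1/2-\epsilon)m+(1-\epsilon)\Psi.\tag{18}$$
If $b\ge6/(\epsilon d)$, the first term suffices.

Suppose that $b<6/(\epsilon d)$. The nodes of $P$ that are not light have total $x$-value at most $md/K\le\epsilon$. The light nodes thus have total $x$-value at least $1-\epsilon-o(1)$. The power mean inequality and $\sum_vx_v^3=O(d^{-2})$ give
$$\sum_{u\ne v}(x_ux_v)^{3/2}\ge\frac{(1-\epsilon)^3-o(1)}d.$$

Next, $\Pi_{uv}\ge\prod_{i\in P}(1-p_i^\theta)$. By (14) and Le Cam's inequality, this product tends to $1/e$ in $L^1$, uniformly in $\theta$. Let $a_k$ be the coefficients of $\chi'$ in the orthonormal Hermite basis. Since $\rho_{uv}\ge-K/d$,
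$$\mathbb E[\chi'_u\chi'_v]=\sum_{k\ge0}a_k^2(\theta\rho_{uv})^k\ge a_0^2-O(1/d)\ge(1-\epsilon)^2\beta^2-o(1).$$
As $\chi'$ is bounded and nonnegative, it follows that $\Psi\ge((1-\epsilon)^5-o(1))/d$. Substituting this bound and (11) into (18), we conclude that for large $d$
$$\Delta\ge\frac{1/2-\epsilon+(1-\epsilon)^6-o(1)}d\ge\frac{3/2-8\epsilon}d.\qquad\square$$

## References

Ageev AA, Sviridenko MI (2004) Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J Comb Optim 8(3):307–328

Aldous D, Vazirani U (1994) "Go with the winners" algorithms. In: Proceedings of FOCS, pp 492–501

Austrin P, Mossel E (2009) Approximation resistant predicates from pairwise independence. Comput Complex 18(2):249–271. arXiv:0802.2300

Boucheron S, Lugosi G, Massart P (2013) Concentration inequalities. Oxford University Press

Chen W, Lakshmanan LVS, Castillo C (2013) Information and influence propagation in social networks. Morgan and Claypool

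Del Moral P (2004) Feynman–Kac formulae. Springer

Feige U (1998) A threshold of ln n for approximating set cover. J ACM 45(4):634–652

Feng W, Fu Y, Guo H (2026) Approximating two-terminal network reliability. arXiv:2608.02523

Feng W, Guo H (2023) An FPRAS for two terminal reliability in directed acyclic graphs. arXiv:2310.00938

Fortune S, Hopcroft J, Wyllie J (1980) The directed subgraph homeomorphism problem. Theor Comput Sci 10(2):111–121

Goemans MX, Williamson DP (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J ACM 42(6):1115–1145

Kempe D, Kleinberg J, Tardos É (2003) Maximizing the spread of influence through a social network. In: Proceedings of KDD, pp 137–146

Khalil EB, Dilkina B, Song L (2014) Scalable diffusion-aware optimization of network topology. In: Proceedings of KDD, pp 1226–1235

Khot S (2002) On the power of unique 2-prover 1-round games. In: Proceedings of STOC, pp 767–775

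Khot S, Kindler G, Mossel E, O'Donnell R (2007) Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? SIAM J Comput 37(1):319–357

Khuller S, Moss A, Naor J (1999) The budgeted maximum coverage problem. Inf Process Lett 70(1):39–45

Le Cam L (1960) An approximation theorem for the Poisson binomial distribution. Pac J Math 10(4):1181–1197

Manurangsi P (2019) A note on Max k-Vertex Cover: faster FPT-AS, smaller approximate kernel and improved approximation. In: Proceedings of SOSA

Mossel E (2010) Gaussian bounds for noise correlation of functions. Geom Funct Anal 19(6):1713–1756

OpenAI (2026) The Unique Games Theorem. Preprint, github.com/openai/math

Pham CV, Thai MT, Duong HV, Bui BQ, Hoang HX (2018) Maximizing misinformation restriction within time and budget constraints. J Comb Optim 35:1202–1240

Raghavendra P, Tan N (2012) Approximating CSPs with global cardinality constraints using SDP hierarchies. In: Proceedings of SODA, pp 373–387

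Sviridenko M (2004) A note on maximizing a submodular set function subject to a knapsack constraint. Oper Res Lett 32(1):41–43

Vershynin R (2018) High-dimensional probability. Cambridge University Press

Wang J, Wu Y, Wang X, Zhang Y, Qin L, Zhang W, Lin X (2024) Efficient influence minimization via node blocking. Proc VLDB Endow 17(10). arXiv:2405.12871

Xie J, Zhang F, Wang K, Liu J, Lin X, Zhang W (2024) Influence minimization via blocking strategies. arXiv:2312.17488
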